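\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Bandwidth and depth]{Bandwidth and the Exact Depth of\\ Linear $G$-equivariant Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $G$-equivariant layer between homogeneous vector bundles over $G/K$ is known to be convolutional if it is bandlimited, in the sense that it maps into an invariant reproducing kernel Hilbert space. We ask how far this hypothesis can be relaxed when convolutional layers may be composed. On $\R^d$, every norm limit of bandlimited layers is exactly a composition of three convolutional layers, and two do not suffice with any number of channels. For a unimodular Lie group $G$ and a compact subgroup $K$ with $\dim G/K>0$, two layers suffice if and only if $G$ has no compact conjugation-invariant neighborhood of the identity. In both situations, convolutional layers are not closed under composition. Linear networks gain expressivity precisely up to depth three in the first and depth two in the second.
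\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\emph{$G$-equivariant convolutional neural networks (GCNNs)} \cite{CW,CGW} process data on a homogeneous space $G/K$ by integrating it against learned kernels. Their design rests on the principle that a linear map which respects the symmetry should be a convolution \cite{KT,CGW}. On discrete spaces this is a theorem. On continuous spaces it holds if kernels may be distributions, but fails if the layers are to be actual integrals.

\emph{Bandwidth} gives a way to recover the principle. Aronsson \cite[Theorem 14]{Ar} proved that an equivariant layer is convolutional if it maps into a left-invariant reproducing kernel Hilbert space (RKHS). On $\R^d$, this says that the Fourier multiplier of the layer vanishes outside a set of finite measure. The same paper asks what expressivity is lost by using only convolutional layers, and it confines its analysis to one layer at a time.

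\emph{Depth} may seem irrelevant to this question as long as there are no activation functions. Finite filters compose to finite filters, a fact on which the theory of linear convolutional networks is built \cite{KMMT}. Integrable kernels compose to integrable kernels, and bandlimited layers to bandlimited layers. We show that depth matters nonetheless, and we find how much of it is needed. Call a layer \emph{almost bandlimited} if it is an operator norm limit of layers that satisfy the RKHS criterion, and suppose that $\dim G/K>0$. There are three results.
\begin{itemize}
\item On $\R^d$, every almost bandlimited layer equals a composition of three convolutional layers, and some are not compositions of two (Theorem \ref{thm:main}). This covers all multipliers that vanish at infinity, among them some singular integral operators. No weaker condition on the measures of the level sets of the multiplier is sufficient, at any depth (Corollary \ref{cor:Rd}).

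\item For an arbitrary unimodular Lie group, one layer never suffices, and two suffice exactly when $G$ has no compact conjugation-invariant neighborhood of the identity (Theorem \ref{thm:main}). The Euclidean motion groups, the Heisenberg groups and $SL(2,\R)$ are of this kind.

\item The same numbers govern all linear networks. A composition of any number of convolutional layers can be rewritten with at most three on $\R^d$, and with at most two on the groups just mentioned. Neither number can be lowered (Corollary \ref{cor:collapse}).
\end{itemize}

The closest earlier result is Aronsson's theorem, which builds on F\"uhr's description of invariant RKHS \cite{Fu}. Later work has broadened the framework to non-linear maps \cite{NCWP}, and to noncompact stabilizers with compactly supported filters \cite{Fl}. On the sphere, McEwen \cite{Mc} represents equivariant maps between spin fields by distributional kernels, which are square-integrable exactly for Hilbert--Schmidt maps. These are representation theorems for a single layer, and we know of no earlier result on the depth of an exact factorization.

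There is also a precedent in operator theory. Halmos and Sunder \cite{HS} asked whether a product of integral operators on $L^2$ must be an integral operator, and the negative answer is due to Korotkov (see \cite{Ko}). That question imposes no symmetry on the factors. Our basic tool is a Wiener amalgam norm \cite{BS,Fe}. Lemma \ref{lem:amalgam} and Propositions \ref{prop:compact} and \ref{prop:IN} are facts of a standard kind about amalgams and integral operators, proved here for completeness. The new constructions are those of Sections \ref{sec:two} and \ref{sec:three}.

Section \ref{sec:found} defines networks and introduces two norms on their kernels. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:partition} a partition of unity that is used in both constructions. The main theorem is assembled in Section \ref{sec:main}. Section \ref{sec:disc} describes the groups for which the exact depth remains open.

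\section{Foundations of linear convolutional networks}\label{sec:found}

Throughout, $G$ is a second-countable unimodular Lie group with identity $e$, and $K\leq G$ is compact. Representations of compact groups are unitary and finite-dimensional.

\subsection{Layers and networks}

The square-integrable sections of the homogeneous vector bundle $G\times_\rho V_\rho$ are identified with the feature maps
\[
L^2(G;\rho)=\{f\in L^2(G,V_\rho) : f(gk)=\rho(k)^{-1}f(g)\text{ for }k\in K\}.
\]
With $(R_af)(g)=f(ga)$, the orthogonal projection onto this space is $p_\rho=\int_K\rho(k)R_k\dd k$. By a \emph{layer} we mean a bounded linear map between such spaces that commutes with left translations.

\begin{definition}\label{def:conv}
A layer $\phi:L^2(G;\rho)\to L^2(G;\sigma)$ is \emph{convolutional} if there is a measurable kernel $\kappa:G\to\mathrm{Hom}(V_\rho,V_\sigma)$ such that, for every $f\in L^2(G;\rho)$,
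\begin{equation}\label{eq:conv}
(\phi f)(g)=(\kappa\star f)(g)=\int_G\kappa(h)f(gh)\dd h
\end{equation}
holds with an absolutely convergent integral for almost every $g$.
\end{definition}

This is \cite[Definition 10]{Ar} with the mode of convergence spelled out. It is the usual notion of integral operator \cite{HS}, and it includes the integrable kernels of \cite[Lemma 12]{Ar}.

\begin{definition}
A \emph{network of depth $N$} is a composition of $N$ convolutional layers
\[
L^2(G;\rho_0)\to L^2(G;\rho_1)\to\cdots\to L^2(G;\rho_N),
\]
where each $\rho_i$ is a representation of some compact subgroup of $G$.
\end{definition}

\begin{remark}
As in \cite{CGW,KT}, the subgroup may change between layers. Our lower bounds hold for every choice of hidden spaces. Our constructions use the hidden spaces $L^2(G,\C^n)$ of \cite{CW}. If $K$ is finite, these are induced from multiples of its regular representation, so the entire network then lives over $G/K$.
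\end{remark}

\begin{definition}
A layer is \emph{bandlimited} if it maps into a closed left-invariant subspace that is an RKHS, that is, a space of functions with bounded point evaluations. It is \emph{almost bandlimited} if it is an operator norm limit of bandlimited layers.
\end{definition}

\begin{example}\label{ex:levels}
The layers on $L^2(\R^d)$ are the Fourier multipliers $m\in L^\infty(\R^d)$. Such a layer is bandlimited iff $\{m\neq0\}$ has finite measure \cite[Section 3.5]{Ar}. Hence it is almost bandlimited iff
\begin{equation}\label{eq:levels}
\mathrm{vol}\{\xi:|m(\xi)|>\varepsilon\}<\infty\qquad\text{for every }\varepsilon>0.
\end{equation}
\end{example}

\subsection{Two norms on kernels}

The layers on $L^2(G,\C^n)$ form a von Neumann algebra $\LL_n$. It carries a faithful normal semifinite trace $\tau$, the Plancherel trace \cite[\S13.10]{Di}, with the following property. The quantity $\|T\|_2=\tau(T^*T)^{1/2}$ is finite iff $T$ is convolutional with a square-integrable kernel $\kappa$, and then $\|T\|_2^2=\int_G|\kappa|^2$. Here $|\cdot|$ is the Hilbert--Schmidt norm on matrices.

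We use the elementary properties of such traces freely. In particular, $\|T^*\|_2=\|T\|_2$ and $\|XTY\|_2\leq\|X\|\|T\|_2\|Y\|$. If $\|T\|_2<\infty$ and a bounded sequence $X_j$ tends strongly to $0$, then $\|X_jT\|_2\to0$. Every projection is a countable orthogonal sum of projections of finite trace, and the supremum of two projections of finite trace has finite trace.

A closed invariant subspace is an RKHS iff its projection has finite trace. Indeed, the reproducing kernel is a square-integrable kernel for the projection, and conversely such a kernel bounds point evaluations by the Cauchy--Schwarz inequality.

For the second norm, fix a \emph{window}: a function $w\in C_c(G)$ with $w\geq0$, $w(e)>0$ and $\int w=1$. The \emph{amalgam norm} of a kernel is
\[
\|\kappa\|_W=\big\|w*|\kappa|\big\|_{L^2(G)}.
\]
Young's inequality gives
\begin{equation}\label{eq:young}
\|\kappa\|_W\leq\|\kappa\|_2,\qquad \|\kappa\|_W\leq\|w\|_2\|\kappa\|_1.
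\end{equation}

\begin{lemma}\label{lem:amalgam}
The integral \eqref{eq:conv} converges absolutely almost everywhere for every $f\in L^2(G,\C^n)$ iff $\|\kappa\|_W<\infty$. In that case
\begin{equation}\label{eq:local}
\int_Gw(q)\,|(\kappa\star f)(gq)|\dd q\leq\|\kappa\|_W\|f\|_2,\qquad g\in G.
\end{equation}
\end{lemma}

\begin{proof}
We may take $\kappa$ and $f$ scalar and nonnegative. By Tonelli's theorem,
\begin{equation}\label{eq:tonelli}
\int_Gw(q)(\kappa\star f)(gq)\dd q=\int_G(w*\kappa)(h)f(gh)\dd h.
\end{equation}
This proves sufficiency and \eqref{eq:local}. For necessity, let $Q$ be a compact symmetric set that contains the support of $w$. The function $\tilde f(x)=\int_{Q^2}f(qx)\dd q$ lies in $L^2(G)$, so $(\kappa\star\tilde f)(g)=\int_{Q^2g}\kappa\star f$ is finite for some $g\in Q$. Since $Q\subseteq Q^2g$, we get $\int_Q\kappa\star f<\infty$. By \eqref{eq:tonelli} at the identity, $(w*\kappa)f$ is integrable for every nonnegative $f\in L^2(G)$. Hence $w*\kappa\in L^2(G)$.
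\end{proof}

Finiteness of $\|\kappa\|_W$ therefore does not depend on the window. The kernel of a convolutional layer $S\in\LL_n$ is locally integrable, so it is determined by $S$, and we write $\|S\|_W$ for its amalgam norm. For $\alpha\in C_c(G)$, let $A_\alpha\in\LL_n$ be the layer with kernel $\alpha\,\mathrm{Id}$.

\begin{lemma}\label{lem:rules}
Let $S,S_1,S_2,\ldots\in\LL_n$ be convolutional.
\begin{enumerate}
\item[(a)] $\|SR_a\|_W=\|S\|_W$ for all $a\in G$.
\item[(b)] If $\sum_jS_j$ converges strongly and $\sum_j\|S_j\|_W<\infty$, then the sum is convolutional.
\item[(c)] If $\alpha_j\in C_c(G)$ are probability densities with supports shrinking to $e$, then $\|S-SA_{\alpha_j}\|_W\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa,\kappa_j$ be the kernels. The kernel of $SR_a$ is $\kappa(\cdot\,a^{-1})$, which gives (a). In (b), the function $\sum_j|\kappa_j|$ has finite amalgam norm, and \eqref{eq:local} shows that $\sum_jS_jf$ converges in $L^1_{\mathrm{loc}}$ to $(\sum_j\kappa_j)\star f$. For (c), truncation and \eqref{eq:young} show that continuous kernels of compact support are dense for $\|\cdot\|_W$. Right translations are isometric for this norm, so they act continuously. Thus the kernel $\kappa*\alpha_j$ of $SA_{\alpha_j}$ tends to $\kappa$.
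\end{proof}

The next lemma reduces questions about bundles to questions about $\LL_n$.

\begin{lemma}\label{lem:bundles}
A layer $\phi:L^2(G;\rho)\to L^2(G;\sigma)$ is a network of depth $N$ iff $\phi p_\rho:L^2(G,V_\rho)\to L^2(G,V_\sigma)$ is a product of $N$ convolutional layers between spaces of the form $L^2(G,\C^n)$.
\end{lemma}

\begin{proof}
Suppose first that $\phi$ is convolutional with kernel $\kappa$. A Borel section of $G\to G/K$ gives a Borel orthonormal frame $v_i:G\to V_\rho$ with $v_i(gk)=\rho(k)^{-1}v_i(g)$. For $f\in L^2(G,V_\rho)$, put $f^\sharp(g)=\int_K|f(gk)|\dd k$. Applying Definition \ref{def:conv} to the feature maps $f^\sharp v_i$ shows that $\int|\kappa(h)|f^\sharp(gh)\dd h<\infty$ for almost every $g$. By Fubini's theorem, $\phi p_\rho$ is convolutional with kernel $\int_K\kappa(hk^{-1})\rho(k)\dd k$. For a network, apply this to each factor.

Conversely, let $\phi p_\rho=S_N\cdots S_1$. Restrict $S_1$ to $L^2(G;\rho)$ and replace $S_N$ by $p_\sigma S_N$. If $\kappa$ is the kernel of $S_N$, then $p_\sigma S_N$ has the kernel $\int_K\sigma(k)\kappa(k^{-1}h)\dd k$. The integrals converge because the amalgam norm of $\int_K|\kappa(k^{-1}\cdot)|\dd k$ is that of $\kappa$ for the window $\int_Kw(\cdot\,k^{-1})\dd k$.
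\end{proof}

After padding with zero channels, any finite family of layers can thus be regarded as lying in one algebra $\LL_n$. A finite sum of networks of depth $N$ is again a network of depth $N$, since the summands can run in parallel channels.

\section{The depth of $G$-equivariant convolutional networks}

We first find properties that shallow networks must have. We then construct factorizations which show that these obstructions are sharp.

\subsection{Lower bounds}\label{sec:lower}

The first obstruction applies at every depth. It shows, for example, that the identity on $L^2(G)$ is not a network unless $G$ is discrete.

\begin{proposition}\label{prop:compact}
If $S,U\in\LL_n$ and $S$ is convolutional, then $SU$ is compact as an operator from $L^2(G,\C^n)$ to $L^1(w\dd g,\C^n)$.
\end{proposition}

\begin{proof}
The layers $SA_{\alpha_j}$ of Lemma \ref{lem:rules}(c) have square-integrable kernels, so they are Hilbert--Schmidt operators into $L^2(w\dd g,\C^n)$. By \eqref{eq:local}, they converge to $S$ in the norm of operators into $L^1(w\dd g,\C^n)$.
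\end{proof}

Say that $T\in\LL_n$ \emph{has a locally integrable kernel} if there is $\kappa\in L^1_{\mathrm{loc}}$ with $Tf=\kappa\star f$ for all $f\in C_c(G,\C^n)$. Recall that $G$ is an \emph{IN group} if $e$ has a compact neighborhood that is invariant under conjugation. Compact groups are IN, and so are groups with an abelian identity component of finite index.

\begin{proposition}\label{prop:IN}
Let $S_1,S_2\in\LL_n$ be convolutional. If $G$ is an IN group, then $S_1S_2$ has a locally integrable kernel. If $G$ is compact, then $S_1S_2$ is convolutional.
\end{proposition}

\begin{proof}
Let $Q$ be a compact symmetric invariant neighborhood of $e$, and take $w$ proportional to $1_Q*1_Q$. This window commutes under convolution with every nonnegative function. Hence
\[
w*w*|\kappa_1|*|\kappa_2|=(w*|\kappa_1|)*(w*|\kappa_2|)\leq\|\kappa_1\|_W\|\kappa_2\|_W
\]
everywhere on $G$. So $|\kappa_1|*|\kappa_2|$ is locally integrable, and Fubini's theorem shows that $\kappa_1*\kappa_2$ is a kernel for $S_1S_2$. For compact $G$ we may take $w$ constant. The amalgam norm is then a multiple of the $L^1$ norm.
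\end{proof}

\begin{proposition}\label{prop:singular}
If $\dim G/K>0$ and $\sigma\neq0$, there is an almost bandlimited layer $\phi$ on $L^2(G;\sigma)$ such that $\phi p_\sigma$ has no locally integrable kernel.
\end{proposition}

\begin{proof}
Write $p_\sigma=\sum_jP_j$ with orthogonal projections of finite trace, and let $\kappa_j$ be the kernel of $P_j$. For each null sequence $c\in c_0$, the layer $\sum_jc_jP_j$ is almost bandlimited. Suppose that all these layers have locally integrable kernels. By the closed graph theorem, the map $c_0\to L^1_{\mathrm{loc}}$ that sends $c$ to the kernel is continuous. So for each compact $Q\subseteq G$, all finite sums $\sum\pm\kappa_j$ are uniformly bounded in $L^1(Q)$.

Orlicz's theorem \cite{Or} says that $\sum_i\|u_i\|_1^2<\infty$ whenever all finite sums $\sum\pm u_i$ are uniformly bounded in $L^1$. Apply it to the sums of the $\kappa_j$ over any sequence of disjoint blocks of indices. The block sums tend to zero, so $\sum_j\kappa_j$ satisfies the Cauchy criterion in $L^1(Q)$. Its sum $\kappa$ is a locally integrable kernel for $p_\sigma$. Evaluating the continuous function $\kappa\star f=p_\sigma f$ at $e$ gives
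\[
\int_G\kappa(h)f(h)\dd h=\int_K\sigma(k)f(k)\dd k,\qquad f\in C_c(G,V_\sigma).
\]
This is impossible, because $K$ is a null set in $G$.
\end{proof}

\subsection{A partition of unity}\label{sec:partition}

Both constructions cut a layer into bandlimited pieces. Sharp cutoffs can have large amalgam norm, so we need soft ones.

\begin{lemma}\label{lem:partition}
Let $F_1\leq F_2\leq\cdots$ be projections of finite trace in $\LL_n$ that increase to $1$, and let $\mathcal S\subset\LL_n$ be a finite set of convolutional layers. There are a subsequence $(E_j)$ of $(F_j)$ and layers $C_j$ such that
\[
E_j\leq C_j\leq E_{j+1},\qquad\sup_j\|C_j\|_W<\infty,\qquad\|S(1-C_j)\|_W\leq2^{-j}\quad(S\in\mathcal S).
\]
\end{lemma}

\begin{proof}
Put $E_1=F_1$, and suppose that $E=E_j$ has been chosen. Let $A=A_\beta^*A_\beta$, where $\beta\in C_c(G)$ is a probability density supported near $e$. Then $0\leq A\leq1$, and $\|A\|_W\leq\sqrt n\|w\|_2$ by \eqref{eq:young}. Shrinking the support makes $\|(1-A)E\|_2$ and all the norms $\|S-SA\|_W$ as small as we wish. The layer $A'=E+(1-E)A(1-E)$ satisfies
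\[
E\leq A'\leq1,\qquad A'-A=E(1-A)+(1-E)(1-A)E.
\]
Moreover, $\|F_iA'F_i-A'\|_2\to0$ as $i\to\infty$. Take $E_{j+1}=F_i$ and $C_j=F_iA'F_i$ with $i$ large. Then $\|C_j-A\|_2$ is as small as we wish, and the two norm bounds follow from \eqref{eq:young}.
\end{proof}

The inequalities imply $C_jE_i=E_i$ for $i\leq j$ and $C_jE_i=C_j$ for $i>j$. With $C_0=E_0=0$, define
\[
B_j=C_j-C_{j-1},\qquad P_j=E_{j+1}-E_{j-1}\qquad(j\geq1).
\]
The projections $P_i$ and $P_j$ are orthogonal when $|i-j|\geq2$, and
\begin{equation}\label{eq:partition}
0\leq B_j\leq P_j,\qquad\sum_jB_j=1\text{ strongly},\qquad\sum_j\|SB_j\|_W<\infty\quad(S\in\mathcal S).
\end{equation}

A first consequence is a factorization in the spirit of Cohen's theorem \cite{Co}.

\begin{lemma}\label{lem:cohen}
Every almost bandlimited $T\in\LL_n$ equals $ST'$, with $S\in\LL_n$ convolutional and $T'\in\LL_n$ almost bandlimited.
\end{lemma}

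\begin{proof}
By telescoping, $T=\sum_jT_j$ with $T_j$ bandlimited and $\|T_j\|\leq4^{-j}$ for $j\geq2$. Choose projections $F_j$ of finite trace, increasing to $1$, with $F_jT_j=T_j$, and apply Lemma \ref{lem:partition}. Then $E_jT_j=T_j$. The layer $S=\sum_j2^{-j}C_j$ is convolutional by Lemma \ref{lem:rules}(b). It commutes with $E_j$, and $S\geq2^{-j}E_j$. Inverting $S$ on the range of $E_j$ gives $T_j'=E_jT_j'$ with $ST_j'=T_j$ and $\|T_j'\|\leq2^j\|T_j\|$. Put $T'=\sum_jT_j'$.
\end{proof}

The factor $T'$ need not be convolutional. The problem is now to absorb it into convolutional factors.

\subsection{Two layers on groups that are not IN}\label{sec:two}

We will insert $R_a^{-1}R_a$ between two factors. By Lemma \ref{lem:rules}(a), this leaves the amalgam norm of the left factor unchanged. When $G$ is not IN, it can make the norm of the right factor arbitrarily small. The proof uses the convexity argument of Alaoglu and Birkhoff \cite{AB}. A related link between the IN property and the structure of $\LL_1$ is due to Taylor \cite{Ta}.

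\begin{lemma}\label{lem:escape}
Suppose that $G$ is not IN. Let $P,F\in\LL_n$ be projections of finite trace, let $U\in\LL_n$, and let $\delta>0$. There is $a\in G$ with
\[
\|FR_aP\|_2\leq\delta,\qquad\|R_aPU\|_W\leq\delta.
\]
\end{lemma}

\begin{proof}
The kernel $\kappa$ of $PU$ is square-integrable. Choose a nonnegative $\beta\in C_c(G)$ with $\||\kappa|-\beta\|_2\leq\delta/2$. Since $R_aPU$ has kernel $\kappa(a^{-1}\cdot)$,
\[
\|R_aPU\|_W\leq\delta/2+\|w*\beta(a^{-1}\cdot)\|_2\leq\delta/2+\|A_wR_aA_\beta\|_2.
\]
Put $X=F+A_w^*A_w$ and $Y=P+A_\beta A_\beta^*$. The trace of a product of two positive operators is nonnegative, so
\[
\|FR_aP\|_2^2+\|A_wR_aA_\beta\|_2^2\leq\tau(XR_aYR_a^*).
\]
It suffices to show that the right side has infimum zero.

The right side is the $L^2$ inner product of the kernel of $X$ with $h\mapsto\kappa_Y(a^{-1}ha)$, where $\kappa_Y$ is the kernel of $Y$. Suppose that it is bounded below by a positive constant. Then the closed convex hull of these conjugates of $\kappa_Y$ does not contain $0$. Its unique element $\zeta$ of least norm is nonzero and conjugation-invariant. The function
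\[
g\mapsto\int_G|\zeta(gh)||\zeta(h)|\dd h
\]
is continuous, vanishes at infinity, is conjugation-invariant, and is positive at $e$. One of its superlevel sets is a compact invariant neighborhood of $e$, which is a contradiction.
\end{proof}

To obtain an exact factorization, we replace $R_aP$ by a nearby partial isometry whose range is orthogonal to $F$.

\begin{lemma}\label{lem:isometry}
Under the same hypotheses, there are $a\in G$ and $Z\in\LL_n$ with
\[
Z^*Z=P,\qquad FZ=0,\qquad\|Z-R_aP\|_2\leq3\delta,\qquad\|R_aPU\|_W\leq\delta.
\]
\end{lemma}

\begin{proof}
Take $a$ from Lemma \ref{lem:escape}. Let $D=(1-F)R_aP$ have polar decomposition $Z_0|D|$, and put $P'=Z_0^*Z_0\leq P$. Then $FZ_0=0$ and
\[
\tau(P-|D|^2)=\|FR_aP\|_2^2\leq\delta^2.
\]
Both $P-P'$ and $(P'-|D|)^2$ are at most $P-|D|^2$. Hence $\tau(P-P')\leq\delta^2$ and $\|Z_0-D\|_2\leq\delta$, and so $\|Z_0-R_aP\|_2\leq2\delta$.

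Repeat this step with $P-P'$, $F+Z_0Z_0^*$ and $\delta/2$ in place of $P$, $F$ and $\delta$, and continue in the same way. We obtain partial isometries $Z_0,Z_1,\ldots$ with orthogonal initial spaces, whose ranges are orthogonal to each other and to $F$. The traces of the remainders tend to zero, so the initial projections add up to $P$. The strong sum $Z=\sum_iZ_i$ has $\|Z-Z_0\|_2^2=\tau(P-P')\leq\delta^2$.
\end{proof}

\begin{theorem}\label{thm:two}
Suppose that $G$ is not IN. If $S,U\in\LL_n$ and $S$ is convolutional, then $SU$ is a product of two convolutional layers in $\LL_n$.
\end{theorem}

\begin{proof}
Take $B_j,P_j$ as in \eqref{eq:partition} with $\mathcal S=\{S\}$. Apply Lemma \ref{lem:isometry} successively with $P=P_j$, $F=\sum_{i<j}Z_iZ_i^*$ and $\delta=2^{-j}$. This gives elements $a_j\in G$ and partial isometries $Z_j$ with orthogonal ranges and $Z_j^*Z_j=P_j$. Put
\[
Z=\sum_jZ_j,\qquad Z'=\sum_jB_jZ_j^*.
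\]
In either series, the terms of a given parity are contractions with orthogonal initial spaces and orthogonal ranges. Both series therefore converge strongly, and $Z'Z=\sum_jB_jP_j=1$. Thus $SU=(SZ')(ZU)$.

By \eqref{eq:young} and Lemma \ref{lem:rules}(a),
\begin{align*}
\|Z_jU\|_W&\leq\|R_{a_j}P_jU\|_W+\|Z_j-R_{a_j}P_j\|_2\|U\|\leq(1+3\|U\|)2^{-j},\\
\|SB_jZ_j^*\|_W&\leq\|SB_jR_{a_j}^*\|_W+\|S\|\|Z_j-R_{a_j}P_j\|_2\leq\|SB_j\|_W+3\|S\|2^{-j}.
\end{align*}
Both bounds are summable, so $ZU$ and $SZ'$ are convolutional by Lemma \ref{lem:rules}(b).
\end{proof}

\subsection{Three layers on abelian groups}\label{sec:three}

Translations do not change amalgam norms on an abelian group, so a different mechanism is needed. Until Theorem \ref{thm:three}, let $G=\R^a\times\T^{d-a}$ with $a\geq1$ and $\T=\R/\Z$. Its dual is $\widehat G=\R^a\times\Z^{d-a}\subseteq\R^d$. We identify a layer in $\LL_1$ with its multiplier $m\in L^\infty(\widehat G)$. Then $\|m\|_2$ is the norm in $L^2(\widehat G)$, and $\|m\|_W$ is the amalgam norm of the kernel. Writing $\ee(t)=e^{2\pi it}$, translation by the image of $x\in\R^d$ has multiplier $\ee(x\cdot\xi)$.

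Widely separated translates of a kernel add in the $\ell^2$ sense for the amalgam norm, as in H\"ormander's translation argument \cite{Ho}. Certain rapidly oscillating multipliers therefore cost nothing in this norm. We describe them by treating the rapid oscillation as a separate variable $\eta$. Fix a compact set $\Omega\subset\widehat G$.

\begin{definition}
A bounded Borel function $\Psi$ on $\Omega\times\T^k$ is a \emph{modulator} if there are $c_\nu\in\C$ and $x_\nu\in\R^d$ with $\sum_\nu|c_\nu|^2\leq1$ such that, for every $\xi\in\Omega$,
\begin{equation}\label{eq:modulator}
\Psi(\xi,\eta)=\sum_{\nu\in\Z^k}c_\nu\,\ee(x_\nu\cdot\xi)\,\ee(\nu\cdot\eta)\qquad\text{in }L^2(\T^k).
\end{equation}
\end{definition}

Suppose that a product of two modulators does not depend on $\eta$. By the Cauchy--Schwarz inequality, it is then the Fourier transform of a measure of mass at most one. The key fact is that products of three modulators approximate an arbitrary phase.

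\begin{lemma}\label{lem:key}
Let $u$ be a Borel function of modulus one on $\Omega$, and let $\varepsilon>0$. For some $k$, there are modulators $\Psi_1,\Psi_2,\Psi_3$ and Borel functions $X_1,X_2,X_3$ of modulus one on $\Omega\times\T^k$ such that
\[
X_1(\xi,\eta)X_2(\xi,\eta)X_3(\xi,\eta)=u(\xi),\qquad\|X_i-\Psi_i\|_{L^2(\Omega\times\T^k)}<\varepsilon.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that there is an integer $r$ with the following property. For every $0<\delta<1$, there are real numbers $s_1,\ldots,s_r$ and affine functions $\lambda_1,\ldots,\lambda_r$, with $1\leq\lambda_l\leq1+\delta$ on $\Omega$, such that
\begin{equation}\label{eq:phase}
v(\xi)=\prod_{l=1}^r\lambda_l(\xi)^{is_l}\qquad\text{satisfies}\qquad\|u-v\|_{L^2(\Omega)}<\varepsilon/2.
\end{equation}
Write $u=e^{i\psi}$ with $\psi$ real and bounded. Approximate $\psi$ within $\varepsilon/4$ in $L^2(\Omega)$ by a real polynomial of degree at most $D$, where $D\geq1$. The affine functions $b$ with $0<b<1$ on $\Omega$ form a nonempty open set, so their powers $b^D$ span the polynomials of degree at most $D$. Fix an expansion of our polynomial in such powers. For each of them, Taylor's formula gives
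\[
t^{-D}\sum_{j=1}^D(-1)^{D-j}\binom Dj\log(1+jtb)\longrightarrow(-1)^{D-1}(D-1)!\,b^D
\]
uniformly on $\Omega$ as $t\downarrow0$. The number of logarithms does not depend on $t$. The claim follows by taking the functions $1+jtb$ as the $\lambda_l$, with $t$ small.

\emph{Step 2.} Let $k=2r$, and write $\eta=(y,z)$ with $y,z\in[0,1)^r$. Let $J$ be a large integer and put $L=(1+\delta)J$. For $p\in\{0,\ldots,J-1\}^r$, define the cube
\[
I_p(\xi)=\{z:\ 0\leq Lz_l-\lambda_l(\xi)p_l<1\text{ for }l=1,\ldots,r\}.
\]
For fixed $\xi$, these cubes are disjoint because $\lambda_l\geq1$, and they lie in $[0,1)^r$ because $\lambda_l\leq1+\delta$. Their total volume is $(1+\delta)^{-r}$. Let $\theta(z)=\prod_lz_l^{is_l}$, with $\theta(z)=1$ if a coordinate vanishes, and let $\theta_p=\prod_l((p_l+1)/L)^{is_l}$. Define
\begin{align*}
\Psi_1(\xi,y,z)&=\sum_p\overline{\theta_p}\,\ee(p\cdot y)\,1_{I_p(\xi)}(z),\\
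\Psi_2(\xi,y,z)&=\sum_p\ee(-p\cdot y)\,1_{I_p(\xi)}(z),\\
\Psi_3(\xi,y,z)&=\theta(z).
\end{align*}
Let $\gamma_q$, for $q\in\Z^r$, be the Fourier coefficients of the indicator of $[0,1/L)^r$. The Fourier coefficient of $\Psi_1$ at $(p,q)$ is
\[
\overline{\theta_p}\,\gamma_q\,\ee\Big(-\frac1L\sum_lq_lp_l\lambda_l(\xi)\Big).
\]
Its phase is affine in $\xi$, and the squared moduli add up to $(J/L)^r\leq1$. So $\Psi_1$ is a modulator, and the same computation applies to $\Psi_2$. The function $\Psi_3$ is a modulator with all $x_\nu=0$.

\emph{Step 3.} For $z\in I_p(\xi)$ we have
\[
\Psi_1\Psi_2\Psi_3=\prod_{l=1}^r\Big(\frac{Lz_l}{p_l+1}\Big)^{is_l},\qquad\Big|\frac{Lz_l}{p_l+1}-\lambda_l(\xi)\Big|\leq\frac2{p_l+1}.
\]
As $J\to\infty$, the product tends to $v(\xi)$ uniformly on the cubes with $\min_lp_l\geq\sqrt J$. The total volume of the remaining cubes tends to zero.

On the cubes, $|\Psi_1|=|\Psi_2|=1$. Let $X_1,X_2$ equal $\Psi_1,\Psi_2$ there and $1$ elsewhere, and put $X_3=u/(X_1X_2)$. On the cubes, $|X_3-\Psi_3|=|u-\Psi_1\Psi_2\Psi_3|$. Their complement has volume $1-(1+\delta)^{-r}$, and on it $|X_i-\Psi_i|\leq2$. Since $r$ is fixed, we can first choose $\delta$ small, then $v$ as in \eqref{eq:phase}, and finally $J$ large. This gives the required bounds.
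\end{proof}

We now turn $\eta$ into a function of $\xi$. This is the step that needs a noncompact direction in $G$.

\begin{lemma}\label{lem:absorb}
Let $m_1,m_2,m_3$ be bounded multipliers supported in $\Omega$, let $u$ be a Borel function of modulus one, and let $\varepsilon>0$. There are Borel functions $u_1,u_2,u_3$ of modulus one with
\[
u_1u_2u_3=u\text{ on }\Omega,\qquad\|m_iu_i\|_W\leq\|m_i\|_W+\varepsilon.
\]
\end{lemma}

\begin{proof}
By scaling, we may assume $|m_i|\leq1$. Apply Lemma \ref{lem:key} with $\varepsilon/4$. Truncate the three series \eqref{eq:modulator} to a finite set $\Lambda\subset\Z^k$ so large that the strict inequalities of that lemma still hold, and keep the names $\Psi_i$. Choose $\omega\in\R^k$ such that the numbers $\nu\cdot\omega$, $\nu\in\Lambda$, are distinct. For $M>0$ and $t\in\T^k$, put
\[
\eta(\xi)=M\xi_1\omega+t\pmod{\Z^k}.
\]
If $\kappa_i$ is the kernel of $m_i$, and $c_\nu,x_\nu$ belong to $\Psi_i$, then the multiplier $m_i(\xi)\Psi_i(\xi,\eta(\xi))$ has the kernel
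\[
\sum_{\nu\in\Lambda}c_\nu\,\ee(\nu\cdot t)\,\kappa_i(\cdot-g_\nu),\qquad g_\nu=x_\nu+(M\nu\cdot\omega,0,\ldots,0).
\]
Its amalgam norm is at most
\[
\Big\|\sum_{\nu\in\Lambda}|c_\nu|\,(w*|\kappa_i|)(\cdot-g_\nu)\Big\|_2.
\]
As $M\to\infty$, the mutual distances of the $g_\nu$ in $G$ tend to infinity. The last norm therefore tends to $(\sum_\Lambda|c_\nu|^2)^{1/2}\|m_i\|_W$. Fix $M$ so that it is at most $\|m_i\|_W+\varepsilon/2$ for each $i$. This bound does not depend on $t$.

Put $u_i(\xi)=X_i(\xi,\eta(\xi))$ on $\Omega$ and $u_i=1$ elsewhere. Then $u_1u_2u_3=u$ on $\Omega$ for every $t$. By Fubini's theorem,
\[
\int_{\T^k}\sum_i\big\|u_i-\Psi_i(\cdot,\eta(\cdot))\big\|_{L^2(\Omega)}^2\dd t=\sum_i\|X_i-\Psi_i\|^2_{L^2(\Omega\times\T^k)}<\frac{\varepsilon^2}4.
\]
For some $t$, all three errors are thus less than $\varepsilon/2$ in $L^2(\Omega)$. The result follows from \eqref{eq:young}.
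\end{proof}

\begin{theorem}\label{thm:three}
Suppose that $G$ has finitely many components and that its identity component is abelian and noncompact. Any product of layers in $\LL_n$ with at least three convolutional factors is a network of depth three.
\end{theorem}

\begin{proof}
First let $G$ be connected and $n=1$. The product is $m_1m_2m_3u$, with $m_i$ convolutional and $u$ bounded. A bounded function is a constant multiple of the sum of two functions of modulus one. Since networks of depth three can be added, we may assume $|u|=1$.

Apply Lemma \ref{lem:partition} with $\mathcal S=\{m_1,m_2,m_3\}$, taking the $F_j$ to be indicators of balls in $\widehat G$. Put $\tilde B_j=B_{j-1}+B_j+B_{j+1}$, where $B_0=0$. By \eqref{eq:partition},
\[
0\leq\tilde B_j\leq1,\qquad\tilde B_jB_j=B_j,\qquad\tilde B_j\tilde B_{j'}=0\quad\text{for }|j-j'|\geq4.
\]
The multipliers $m_{1,j}=m_1B_j$, $m_{2,j}=m_2\tilde B_j$ and $m_{3,j}=m_3\tilde B_j$ have compact support, and $\sum_j\|m_{i,j}\|_W<\infty$. Let $u_{i,j}$ be the functions that Lemma \ref{lem:absorb} gives for these multipliers with $\varepsilon=2^{-j}$. For $s=0,1,2,3$, define
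\[
T_{i,s}=\sum_{j\equiv s\ (\mathrm{mod}\ 4)}m_{i,j}u_{i,j}.
\]
The terms are uniformly bounded and have disjoint supports, so each series converges strongly. By Lemma \ref{lem:rules}(b), $T_{i,s}$ is convolutional. Disjointness also gives
\[
\sum_{s=0}^3T_{1,s}T_{2,s}T_{3,s}=\sum_jm_1m_2m_3B_ju=m_1m_2m_3u.
\]

In general, let $G^0$ be the identity component. Every element of $\LL_1$ is a finite sum $\sum_\gamma m_\gamma R_\gamma$, where $\gamma$ runs through representatives of $G/G^0$ and $m_\gamma$ is a multiplier for $G^0$, acting on each coset. The layer is convolutional iff every $m_\gamma$ is, the kernels being related by $\kappa(h\gamma)=\kappa_\gamma(h)$ for $h\in G^0$. Conjugation by $R_\gamma$ transports multipliers by an automorphism of $G^0$, so it preserves the convolutional ones. Each matrix entry of our product is therefore a finite sum of terms $m_1m_2m_3uR_\gamma$ with $m_i$ convolutional. The factor $R_\gamma$ is absorbed by Lemma \ref{lem:rules}(a), and the terms run in parallel channels.
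\end{proof}

\begin{remark}
For scalar features on $\R^d$, the construction uses eight hidden channels. Theorem \ref{thm:two} uses no additional channels.
\end{remark}

\subsection{Bandwidth and depth}\label{sec:main}

The upper and lower bounds now combine into our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a unimodular Lie group, let $K\leq G$ be compact with $\dim G/K>0$, and let $\sigma\neq0$ be a representation of $K$. Let $N$ be the least number such that every almost bandlimited layer $L^2(G;\rho)\to L^2(G;\sigma)$, for every $\rho$, is a network of depth at most $N$. Put $N=\infty$ if there is no such number.
\begin{enumerate}
\item[(i)] If $G$ is not an IN group, then $N=2$.
\item[(ii)] If $G$ is an IN group, then $N\geq3$.
\item[(iii)] If $G$ has finitely many components and its identity component is abelian and noncompact, then $N=3$.
\item[(iv)] If $G$ is compact, then $N=\infty$.
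\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bundles}, we may work in $\LL_n$. The layer of Proposition \ref{prop:singular} is not convolutional, so $N\geq2$. By Proposition \ref{prop:IN}, it is not a network of depth two if $G$ is IN, and not a network of any depth if $G$ is compact. This proves all the lower bounds.

Let $T$ be almost bandlimited. Lemma \ref{lem:cohen} gives $T=ST'$ with $S$ convolutional, and Theorem \ref{thm:two} then proves (i). Three applications of Lemma \ref{lem:cohen} give $T=S_1S_2S_3U$ with $S_i$ convolutional, and Theorem \ref{thm:three} proves (iii).
\end{proof}

\begin{remark}
If $G/K$ is discrete, then $L^2(G;\sigma)$ is itself an RKHS, and $N=1$ by \cite[Theorem 14]{Ar}.
\end{remark}

\begin{corollary}\label{cor:collapse}
In case (i), every network equals one of depth at most two, and some network of depth two is not a convolutional layer. In case (iii), every network equals one of depth at most three, and the classes of networks of depth at most one, two and three are all different.
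\end{corollary}

\begin{proof}
The reductions in depth are Theorems \ref{thm:two} and \ref{thm:three}. By Theorem \ref{thm:main}, the layer of Proposition \ref{prop:singular} has minimal depth two in case (i) and three in case (iii). If every network of depth two were convolutional, then by induction every network would be. So the first two classes also differ in case (iii).
\end{proof}

On Euclidean space, the theorem gives the best possible bandwidth criterion.

\begin{corollary}\label{cor:Rd}
Let $m\in L^\infty(\R^d)$. If \eqref{eq:levels} holds, then $m$ is a network of depth three. If \eqref{eq:levels} fails, then some measure-preserving rearrangement of $m$ is not a network of any depth.
\end{corollary}

\begin{proof}
The first claim follows from Example \ref{ex:levels} and Theorem \ref{thm:main}. If $\{|m|>\varepsilon\}$ has infinite measure, rearrange $m$ so that this set contains a half-space. Take $f$ with $\hat f\in C_c(\R^d)$ and $\int w|f|>0$. Let $f_j$ be modulations of $f$ with disjoint spectra in that half-space. They are the images under $m$ of a bounded orthogonal sequence, while $\int w|f_j|=\int w|f|$ for all $j$. So $m$ is not compact into $L^1(w\dd g)$, and Proposition \ref{prop:compact} applies.
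\end{proof}

\begin{example}
On $\R$, consider the damped Hilbert transform
\[
m(\xi)=\frac{\operatorname{sgn}\xi}{\log(2+|\xi|)}.
\]
It is a network of depth three by Corollary \ref{cor:Rd}. Suppose that it had a locally integrable kernel $\kappa$, and take an even $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$. Then $\chi\kappa$ is odd and integrable, and its multiplier $F=m*\hat\chi$ satisfies $F(\xi)\sim1/\log\xi$ as $\xi\to\infty$. But $\int_1^RF(\xi)\xi^{-1}\dd\xi$ is bounded in $R$ for every odd integrable kernel, because the integrals of $\sin t/t$ over intervals are uniformly bounded. This classical contradiction and Proposition \ref{prop:IN} show that the minimal depth of $m$ is exactly three.
\end{example}

\section{Discussion}\label{sec:disc}

We have shown that the RKHS criterion extends to norm limits of bandlimited layers on a large class of noncompact groups, provided that two or three convolutional layers may be composed. The factorizations are exact, the depths are optimal, and further layers add nothing. The required depth depends on the group and not only on the space. For data on the plane, it is three for the translation group and for its extensions by finitely many rotations, and two for $SE(2)$.

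These effects depend on kernels with long tails. A convolutional layer with compactly supported kernel has an integrable kernel, and such layers are closed under composition. Our results describe the continuous model of \cite{Ar}, and they give no useful bound on the receptive field needed for a given accuracy.

The classification of depth two is complete, but that of depth three is not. By a theorem of Iwasawa \cite{Iw}, a connected Lie group is IN iff its commutator subgroup has compact closure. Theorem \ref{thm:main} therefore determines $N$ for every connected unimodular Lie group, except those with relatively compact commutator subgroup that are neither compact nor abelian. For these groups, and for disconnected IN groups outside cases (iii) and (iv), we have proved only that $N\geq3$. We do not know whether $N$ is finite for $SU(2)\times\R$.

\end{document}
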